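# Global Stability and Robustness Margins of Flow-Balanced Tensor Dynamics on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the local input-to-state stability (ISS) estimate of Zhang, Yang, Jiang and Cui for conservative hypergraph flows holds globally. We assume polynomial transition rates with nonnegative coefficients, a positive distribution that is invariant for the rates at every state, and a strongly connected graph projection. Neither detailed balance nor a lower bound on the rates is needed. Perturbations may vary in time and create new hyperedges, provided that all weights stay nonnegative. The answer is governed by one rational number $\theta$, which depends only on which hyperedges are present and whose sign is computable in polynomial time. The entropy estimate holds for all trajectories in the closed simplex, under tensor perturbations and zero-sum inputs of any size, if and only if $\theta<0$. Global stability in the open simplex survives all small tensor perturbations if and only if $\theta\le0$. If $\theta>0$, the tensor perturbations tolerated by all states at distance at least $\delta$ from the boundary have maximal size of order $\delta^\theta$, up to a logarithmic factor that cannot be removed in general. Connected undirected $d$-uniform hypergraphs with $d\ge3$ have $\theta=d-3$, so three-body interaction is the critical order.

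## I. Introduction

In opinion dynamics, population models and chemical kinetics, a conserved quantity often moves between two nodes at a rate set by a whole group of nodes. Hypergraphs and their adjacency tensors describe such group effects. They also produce a difficulty that graphs with constant weights do not have: when a node is depleted, every interaction that needs it slows down.

Zhang, Yang, Jiang and Cui [1] studied these flows under tensor generalized detailed balance (TGDB). Let $V$ be the entropy relative to the equilibrium, $\mathcal B$ a small tensor perturbation and $w$ a zero-sum input. Their main result [1, Theorem 1] gives

$$V(x(t))\le \mathrm e^{-\eta t}V(x(0))+C\Big(\|\mathcal B\|^2+\sup_{\tau\le t}\|w(\tau)\|^2\Big).\tag{1}$$

It assumes that the trajectory remains in a compact subset $\Omega$ of the open simplex, and the constants depend on $\Omega$. A global convergence theorem for a related unperturbed tensor flow appears in [2].

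TGDB flows are also mass-action systems, for which much is known when the set of reactions is fixed. Semiglobal ISS with respect to rate constants was established in [3] and extended to larger classes of networks in [4]. Yu [5] showed that robustly permanent complex-balanced systems stay globally stable when their rate constants are perturbed. The preprint [6] proves permanence for weakly reversible systems with fixed rates. These results do not cover the insertion of arbitrary hyperedges, which can destroy weak reversibility. The ecological theory of robust permanence [7], [8] allows more general perturbations, but it keeps the extinction set invariant and works with invasion rates on that set.

This paper gives necessary and sufficient conditions for global robustness under such insertions. The standing hypotheses are flow balance and irreducibility (Assumptions 1 and 2), and perturbed weights are always nonnegative. The contributions are the following.

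*1) Characterizing the global entropy estimate:* We attach a *depletion exponent* $\theta$ to the hypergraph. Estimate (1) holds for all trajectories in the closed simplex and all time-varying perturbations, with no smallness condition, exactly when $\theta<0$ (Theorem 1).

*2) Characterizing robust global stability:* Global stability in the open simplex persists under all small tensor perturbations exactly when $\theta\le0$ (Theorem 2). This class includes hypergraphs for which the entropy estimate cannot hold globally. Both conditions are decided by a percolation test (Proposition 1).

*3) Finding the order of the robustness margin:* For $\theta\ge0$, we prove confinement instead of assuming it, under a smallness condition whose exponent is optimal for tensor perturbations. For inputs, the exponent is optimal when $\theta$ is an integer and is otherwise located in an interval of length less than one (Theorem 3 and Corollary 1).

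Section II fixes notation. Section III introduces the model and the exponent, and Section IV proves the robustness theorems. Section V treats examples, and Section VI concludes.

## II. Preliminaries and Notations

### A. Basic notation

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Write $\Delta=\{x\in\mathbb R^n_{\ge0}:\mathbf 1^\top x=1\}$, and let $\Delta^\circ$ be its relative interior. The unit vectors are $\mathbf e_j$. For vectors and tensors, $\|\cdot\|$ is the sum of the absolute values of the entries, and inequalities are entrywise. For signals, $\|\cdot\|_{[0,t]}$ and $\|\cdot\|_\infty$ denote essential suprema over $[0,t]$ and $[0,\infty)$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the nominal system, never on the initial state, the perturbation or the parameter $\delta$.

Differential inequalities hold almost everywhere. We use the fact that a maximum or minimum of finitely many absolutely continuous functions has, almost everywhere, the derivative of any function attaining it.

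### B. Directed hypergraphs and adjacency tensors

Fix a maximal order $R\ge1$. A tensor collection $\mathcal A=(a_e)\ge0$ is indexed by triples $e=(i,k,I)$ with $i\ne k$, $I\in[n]^{r-1}$ and $1\le r\le R$. We call $i$ the *head*, $k$ the *donor* and the list $(k,I)$ the *tail*. The list $I$ may contain repetitions, and it may contain $i$ or $k$. Set

$$x^I=\prod_{j\in I}x_j,\qquad h(I)=\sum_{j\in I}h_j,$$

counting multiplicities. In a sum over $e$, the symbols $i,k,I$ are the components of $e$.

The *hyperedges* form the set $\mathcal E=\{e:a_e>0\}$, and $a_{\min}=\min_{e\in\mathcal E}a_e$. The *graph projection* has an arc $k\to i$ for each $(i,k,I)\in\mathcal E$.

## III. Tensor-Coupled Dynamics and the Depletion Exponent

### A. Model formulation and flow balance

Following [1], the rates are $Q_{k\to i}(x)=\sum_Ia_{ikI}x^I$ and the dynamics are

$$\dot x=f(x;\mathcal A):=\sum_e a_e\,x^Ix_k\,(\mathbf e_i-\mathbf e_k).\tag{2}$$

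We abbreviate $f(x)=f(x;\mathcal A)$. The next two assumptions are in force throughout.

**Assumption 1 (Flow balance).** There is $v\in\Delta^\circ$ such that

$$\sum_{k\ne j}v_kQ_{k\to j}(x)=v_j\sum_{k\ne j}Q_{j\to k}(x)\qquad\text{for all }x\in\Delta,\ j\in[n].$$

**Assumption 2 (Irreducibility).** The graph projection is strongly connected.

*Remark 1.* The hypotheses of [1, Theorem 1] imply both assumptions. TGDB gives $v_kQ_{k\to j}=v_jQ_{j\to k}$, so Assumption 1 holds and the projection is symmetric. If the projection were disconnected, rescaling $v$ on its components would give equilibria arbitrarily close to $v$, contradicting the quadratic dissipation assumed there. Unlike TGDB, Assumption 1 allows one-way circulation.

Put

$$y_j=x_j/v_j,\qquad m(x)=\min_jy_j,\qquad q_e(x)=a_ev_kx^I,\qquad v_{\min}=\min_jv_j.$$

Then $m\le1\le\max_jy_j\le1/v_{\min}$, and $m$ is comparable to the distance from $x$ to the boundary. Assumption 1 gives, for every $\phi\in\mathbb R^n$,

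$$\sum_eq_e(x)(\phi_i-\phi_k)=0,\tag{3}$$

and it also gives

$$f_j(x)=\sum_{e:\,i=j}q_e(x)(y_k-y_j).\tag{4}$$

### B. Entropy structure

Let $\langle z,z'\rangle_v=\sum_jz_jz_j'/v_j$, with norm $\|\cdot\|_v$, and let $\psi(\xi)=\xi-1-\log\xi\ge0$. We use three measures of deviation from $v$:

$$\chi(x)=\|x-v\|_v,\qquad V(x)=\sum_jx_j\log y_j,\qquad W(x)=-\sum_jv_j\log y_j=\sum_jv_j\psi(y_j).$$

Here $V=D_{\rm KL}(x\Vert v)$ is the Lyapunov function of [1], and $W=D_{\rm KL}(v\Vert x)$ is the reversed divergence. Pinsker's inequality and $\log\xi\le\xi-1$ give

$$\tfrac12v_{\min}\chi^2\le\tfrac12\|x-v\|^2\le V\le\chi^2,\qquad \tfrac12\|x-v\|^2\le W.\tag{5}$$

Define the *core*

$$\mathcal N=\{x\in\Delta:\chi(x)\le\rho\},\qquad \rho=\tfrac12\sqrt{v_{\min}}.$$

On $\mathcal N$ we have $\frac12\le y_j\le\frac32$ for all $j$. By Assumption 2, the constant

$$\lambda=\min\Big\{\tfrac12\sum_eq_e(v)(z_i-z_k)^2:\ \sum_jv_jz_j=0,\ \sum_jv_jz_j^2=1\Big\}$$

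is positive. Under TGDB it is the spectral gap of [1]. The next lemma is the classical $H$-theorem for Markov chains [9], applied at each frozen state.

**Lemma 1 (Dissipation).** On $\Delta^\circ$,

$$\langle x-v,f(x)\rangle_v=-\tfrac12\sum_eq_e(x)(y_i-y_k)^2\le-\lambda m^{R-1}\chi^2,\tag{6}$$

$$\nabla V^\top f\le-G,\qquad G(x):=\sum_eq_e(x)\big(\sqrt{y_i}-\sqrt{y_k}\big)^2,\tag{7}$$

$$\nabla W^\top f=-D,\qquad D(x):=\sum_eq_e(x)\,\psi(y_k/y_i).\tag{8}$$

On $\mathcal N$ we have $G\ge c\chi^2$, $D\ge c\chi^2$ and $W\le C\chi^2$.

*Proof.* For any vector $p$, equation (2) gives $p^\top f=\sum_eq_ey_k(p_i-p_k)$.

Take $p=y-\mathbf 1$ and subtract (3) with $\phi=y^2/2$ to obtain the identity in (6). The inequality follows from $q_e(x)\ge m^{R-1}q_e(v)$.

Take $p=\log y$ and $\phi=y$ to obtain $\nabla V^\top f=-\sum_eq_ey_k\psi(y_i/y_k)$. Then (7) follows from $\psi(\xi)\ge(\sqrt\xi-1)^2$. The choice $p=-1/y$, $\phi=\log y$ gives (8).

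The last assertions follow from the inequality in (6), because $\psi(\xi)$ and $(\sqrt\xi-1)^2$ are comparable to $(\xi-1)^2$ on $[\frac13,3]$. ∎

### C. The depletion exponent and connectivity

For $h\in\mathbb R^n$, let $\ell_e(h)=h(I)+h_k-h_i$. Call $e\in\mathcal E$ *ascending for $h$* if $h_k<h_i$. By Assumption 2, every nonconstant $h$ has an ascending hyperedge.

**Definition 1 (Depletion exponent).** Let $\mathcal P=\{h\in\mathbb R^n:\min_jh_j=0,\ \max_jh_j=1\}$, and set

$$\Theta(h)=\min_{e\text{ ascending for }h}\ell_e(h),\qquad\theta=\max_{h\in\mathcal P}\Theta(h).$$

If $x_j$ has order $\delta^{h_j}$, an ascending hyperedge refills its head at a relative rate of order $\delta^{\ell_e(h)}$. Thus $\delta^\theta$ is the fastest refill rate in the least favorable depletion pattern.

To see that the maximum exists, fix a weak ordering of the nodes with at least two classes. Over the polytope of $h\in\mathcal P$ that are constant on classes and nondecreasing across them, maximize the minimum of $\ell_e(h)$ over the hyperedges that ascend in the ordering. This is a linear program with integer data. Its objective is at most $\Theta(h)$, with equality when $h$ induces that ordering. Hence $\theta$ is the largest of finitely many such values, so it is attained and rational. By homogeneity,

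$$\Theta(h)\le\theta\max_jh_j\qquad\text{whenever }\min_jh_j=0\text{ and }h\ne0.\tag{9}$$

The sign of $\theta$ has a simpler description. Call $S\subseteq[n]$ *closed* if every hyperedge with its whole tail in $S$ has its head in $S$. The complements of closed sets are the siphons of [10].

For closed $S$, define a digraph $\Gamma_S$ on $[n]\setminus S$ as follows. Take any hyperedge with head $i\notin S$ whose tail has exactly one entry $j$ outside $S$, counted with multiplicity. It contributes the arc $j\to i$, which may be a loop. The arc is *catalytic* if the donor lies in $S$, and is a *transport arc* otherwise. Graphs of this kind are used to study local growth at the boundary in [11], [12].

Starting from a single node, enlarge a set $S$ by the following rules, in any order.

- **Rule 1.** Add the head of a hyperedge whose tail lies in $S$.
- **Rule 2.** If $S$ is closed, add the nodes of a directed cycle of $\Gamma_S$ that contains a catalytic arc.

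**Proposition 1 (Percolation test).**

(a) $\theta<0$ if and only if there is no nonempty proper closed set, that is, Rule 1 reaches $[n]$ from every node.

(b) $\theta\le0$ if and only if Rules 1 and 2 reach $[n]$ from every node.

In particular, the sign of $\theta$ is computable in polynomial time from the list of hyperedges.

*Proof.* (a) Let $S$ be nonempty, proper and closed, and let $h$ be the indicator of its complement. Every ascending hyperedge has a tail entry outside $S$, so $\Theta(h)\ge0$. Conversely, let $h\in\mathcal P$ satisfy $\Theta(h)\ge0$. Then $\{h=0\}$ is closed, since a hyperedge violating closedness would be ascending with $\ell_e(h)=-h_i<0$.

(b) Suppose that the process stops at $S\ne[n]$. Then $S$ is closed and no catalytic arc of $\Gamma_S$ lies on a cycle. For $j\notin S$, let $p_j$ be the largest number of catalytic arcs on a walk starting at $j$. Each such arc leaves a strongly connected component, so $p_j<n$. Set $h_j=n+p_j$ off $S$ and $h_j=0$ on $S$.

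An ascending hyperedge has its head outside $S$, and hence has at least one tail entry outside $S$. If it has two or more, then $\ell_e(h)\ge2n-h_i>0$. If it has exactly one, say $j$, it gives an arc $j\to i$. A transport arc has $h_k=h_j\ge h_i$ and is not ascending. So the arc is catalytic, and $\ell_e(h)=p_j-p_i\ge1$. Therefore $\Theta(h)>0$, and $\theta>0$ by (9).

Conversely, let $h\in\mathcal P$ satisfy $\Theta(h)>0$, and start from a node where $h$ vanishes. We show that $S$ stays inside $\{h=0\}$. Rule 1 preserves this inclusion by the proof of (a).

For Rule 2, an arc $j\to i$ of $\Gamma_S$ comes from a hyperedge with $\ell_e(h)=h_j-h_i$. On a transport arc, $\Theta(h)>0$ forces $h_i\le h_j$. On a catalytic arc, it forces $h_i=0$ or $h_i<h_j$. So $h$ is constant on every cycle, and it vanishes on every cycle containing a catalytic arc. The process therefore never reaches $[n]$.

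Each starting node needs at most $n$ rounds. A round consists of a scan of $\mathcal E$ and a computation of strongly connected components. ∎

### D. Dissipation near the boundary

The next two results connect $\theta$ with the dynamics from opposite sides. The grouping of coordinates in the first proof is a quantitative form of the tier method of Anderson [13].

**Proposition 2 (Boundary dissipation).** There is $c_0>0$ such that

$$D(x)\ge c_0\,m(x)^\theta\qquad\text{for all }x\in\Delta^\circ\setminus\mathcal N.$$

*Proof.* *Step 1 (merging nearby levels).* We have $\max_j|y_j-1|\ge\chi>\rho$ and $\min y\le1\le\max y$. Hence $\max y/\min y\ge1+\rho$.

Let $u=-\log y$ and $\kappa=\frac1n\log(1+\rho)$. Sort the entries of $u$ increasingly. Define $\hat u$ by assigning $0$ to the first entry, keeping every consecutive gap of size at least $\kappa$, and replacing the other gaps by $0$. The $n-1$ gaps sum to at least $n\kappa$, so $\hat u\ne0$. Since $\log v_{\min}\le\min u\le0$,

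$$|\hat u_j-u_j|\le K:=n\kappa+\log(1/v_{\min})\qquad\text{for all }j.$$

Moreover, $\hat u_k<\hat u_i$ implies $u_i-u_k\ge\kappa$.

*Step 2 (selecting a hyperedge).* By (9), some hyperedge $e$ ascending for $\hat u$ has $\ell_e(\hat u)\le\theta\max\hat u$. The form $\ell_e$ has at most $R+1$ terms, and $\max u=\log(1/m)$. Therefore

$$\ell_e(u)\le\theta\log(1/m)+(R+1+|\theta|)K.$$

For this hyperedge $y_k/y_i\ge\mathrm e^\kappa$, and $\psi(\xi)\ge c\xi$ for $\xi\ge\mathrm e^\kappa$. Keeping only its term in (8) gives

$$D(x)\ge c\,y^Iy_k/y_i=c\exp(-\ell_e(u))\ge c_0m^\theta.\qquad∎$$

Fix a maximizer $h^*\in\mathcal P$ of $\Theta$. On $\Delta^\circ$, define

$$H(x)=\max_{j:\,h_j^*>0}(v_{\min}y_j)^{1/h^*_j}.$$

Since some $h_j^*$ equals $1$, we have $v_{\min}m\le H\le1$.

**Lemma 2 (Barrier).** Let $C_0=\|\mathcal A\|v_{\min}^{-R}$. Every index $j$ attaining $H(x)$ satisfies $f_j(x)\le C_0H(x)^\theta x_j$. For $0<\delta<1$, the open set $\mathcal O_\delta=\{x\in\Delta^\circ:m(x)>\delta,\ H(x)<\delta\}$ is nonempty.

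*Proof.* We have $v_{\min}y_l\le H^{h^*_l}$ for every node $l$, with equality at $j$. Consider a hyperedge with head $j$. If $h_k^*\ge h_j^*$, then $y_k\le y_j$ and its term in (4) is nonpositive. Otherwise it is ascending, and

$$q_e\,y_k/y_j\le a_ev_{\min}^{1-R}H^{\ell_e(h^*)}\le a_ev_{\min}^{1-R}H^\theta.$$

Summing and using $y_j\le x_j/v_{\min}$ proves the first claim.

For the second, take $y_l=\delta^{h^*_l}/Z$ with $Z=\sum_lv_l\delta^{h^*_l}$. Since $v_{\min}<Z<1$, this state lies in $\mathcal O_\delta$. ∎

## IV. Robustness to Topological Perturbations: Global ISS and Margins

### A. Perturbed dynamics and definitions

Consider

$$\dot x=f(x;\mathcal A+\mathcal B(t))+w(t).\tag{10}$$

The pair $(\mathcal B,w)$ is *admissible* if it is measurable and locally bounded, $\mathcal A+\mathcal B(t)\ge0$ and $\mathbf 1^\top w(t)=0$. The entries $b_e$ of $\mathcal B$ may be nonzero outside $\mathcal E$, and they satisfy no balance condition. All perturbations below are admissible.

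A *trajectory* is an absolutely continuous solution with values in $\Delta$. A zero-sum input can push a solution out of $\Delta$, in which case the trajectory ends. If $w\ge-\varepsilon x$, and in particular if $w=0$, then $\dot x_j\ge-(\|\mathcal A\|+\|\mathcal B\|+\varepsilon)x_j$. Solutions starting in $\Delta^\circ$ then remain there for all time.

Write $g=f(x;\mathcal B)+w$, so that

$$\mathbf 1^\top g=0,\qquad \sqrt{v_{\min}}\,\|g\|_v\le\|g\|\le2\|\mathcal B\|+\|w\|.$$

**Lemma 3 (Perturbed inequalities).** Along trajectories in $\Delta^\circ$,

$$\dot\chi\le-\lambda m^{R-1}\chi+\|g\|_v,\tag{11}$$

$$\frac{d}{dt}\log m\ge-\frac{\|\mathcal B\|+\|w\|/m}{v_{\min}}.\tag{12}$$

If $\|\mathcal B\|\le a_{\min}/4$, then also

$$\dot W\le-\tfrac12D+\|\mathcal B\|-\sum_jw_j/y_j.\tag{13}$$

*Proof.* Inequality (11) follows from (6) and the Cauchy–Schwarz inequality.

For (12), let $y_j=m$. Since $a_e+b_e\ge0$ and $y_k\ge m$,

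$$v_j\dot y_j\ge m\Big(\sum_{e:\,i=j}(a_e+b_e)v_kx^I-\sum_{e:\,k=j}(a_e+b_e)v_kx^I\Big)+w_j.$$

The terms containing $a_e$ cancel by Assumption 1. What remains is at least $-m\|\mathcal B\|-\|w\|$.

For (13), the entry $b_e$ contributes $b_ev_kx^I(1-\xi)$ to $\dot W$, where $\xi=y_k/y_i$. If $b_e\ge0$, this is at most $b_e$. If $b_e<0$, then $e\in\mathcal E$ and $|b_e|\le a_e/4$. From $2\log\xi\le\xi$ we get $\xi-1\le1+2\psi(\xi)$, so the contribution is at most $|b_e|+\frac12q_e\psi(\xi)$. Sum over $e$ and add (8) and the input term. ∎

Let $\lambda_0=2^{1-R}\lambda$, and suppose that $\|g\|_v\le\mu\le\lambda_0\rho/2$ at all times. The right side of (11) is then negative near $\{\chi=\rho\}$, so $\mathcal N$ is forward invariant. If $x(t_1)\in\mathcal N$, then

$$\chi(x(t))\le\mathrm e^{-\lambda_0(t-t_1)}\chi(x(t_1))+\mu/\lambda_0\qquad(t\ge t_1).\tag{14}$$

### B. Destabilizing perturbations

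The following constructions supply the converse statements in all three theorems. They use only constant pairwise edges and constant inputs.

**Proposition 3.** Let $0<\delta<\frac12$ and choose a node $s$ with $h_s^*=0$. Let $\mathcal B_\delta$ consist of the pairwise edges $k\to s$, $k\ne s$, each with weight $\gamma=2C_0\delta^\theta$.

(a) If $\theta\ge0$, then under $(\mathcal B_\delta,0)$ every trajectory starting in $\mathcal O_\delta$ has $m(x(t))\to0$.

(b) If $\theta<0$, then under $(\mathcal B_\delta,0)$ every trajectory in $\Delta^\circ$ has $\limsup_{t\to\infty}m(x(t))\le\delta/v_{\min}$.

(c) If $\theta\ge0$, some state with $m=\delta$ is an equilibrium of (10) for $\mathcal B=0$ and a constant input with $\|w\|\le C\delta^{\lfloor\theta\rfloor+1}$.

*Proof.* We have $f(x;\mathcal B_\delta)=\gamma(\mathbf e_s-x)$. If $j$ attains $H$, then $j\ne s$, and Lemma 2 gives

$$\frac d{dt}\log H=\frac{\dot x_j}{h_j^*x_j}\le\frac{C_0H^\theta-\gamma}{h_j^*}.$$

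This is at most $-\gamma/2$ whenever $H^\theta\le\delta^\theta$.

For $\theta\ge0$, that condition holds when $H\le\delta$, so $H\to0$ from $\mathcal O_\delta$. For $\theta<0$, it holds when $H\ge\delta$, so eventually $H\le\delta$. Since $m\le H/v_{\min}$, claims (a) and (b) follow.

For (c), let $S=\{h^*=0\}$. Choose $x\in\Delta^\circ$ with $y=\delta$ off $S$ and $y$ constant on $S$. A term of (4) is positive only if its donor lies in $S$ and its head does not. Such a hyperedge is ascending, so $h^*(I)\ge\theta+h_i^*>\theta$. Hence $I$ has at least $\lfloor\theta\rfloor+1$ entries outside $S$, and $f_j(x)\le C\delta^{\lfloor\theta\rfloor+1}$ for every $j$. Since $\mathbf 1^\top f=0$, a bound of the same order holds for $\|f(x)\|$. Take $w=-f(x)$. ∎

### C. Global input-to-state stability under entropy Lyapunov functions

The gradient of $V$ is unbounded near the boundary, which is why the argument of [1] is local. The following estimate replaces the gradient bound.

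**Lemma 4.** For all $x,z\in\Delta$ and $0<\zeta\le1$,

$$V(x)\le(1+\zeta)V(z)+C\zeta^{-2}\|x-z\|^2.$$

*Proof.* Let $\sigma=\|x-z\|$. If $z\in\mathcal N$, use the identity

$$V(x)-V(z)=\sum_j(x_j-z_j)\log(z_j/v_j)+D_{\rm KL}(x\Vert z).$$

By (5), $|\log(z_j/v_j)|\le C\sqrt{V(z)}$. Also $D_{\rm KL}(x\Vert z)\le\sum_j(x_j-z_j)^2/z_j\le C\sigma^2$. Young's inequality gives the claim.

If $z\notin\mathcal N$, then $V(z)\ge V_0:=v_{\min}\rho^2/2$. The derivative of $\xi\log\xi$ belongs to $L^3(0,1)$, so $V$ is Hölder continuous on $\Delta$ with exponent $2/3$. Young's inequality with exponents $3/2$ and $3$ yields

$$V(x)-V(z)\le C\zeta^{2/3}(\sigma^2/\zeta^2)^{1/3}\le\zeta V_0+C\sigma^2/\zeta^2.\qquad∎$$

**Theorem 1 (Global entropy ISS).** Under Assumptions 1 and 2, the following are equivalent.

(i) $\theta<0$.

(ii) There are $\eta,C>0$ such that every trajectory of (10) in $\Delta$, under every admissible perturbation, satisfies

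$$V(x(t))\le\mathrm e^{-\eta t}V(x(0))+C\big(\|\mathcal B\|_{[0,t]}^2+\|w\|_{[0,t]}^2\big).\tag{15}$$

*Proof.* *Step 1 (nominal decay).* This step follows the entropy method for systems without boundary equilibria; compare [14]. Let $\theta<0$. By Proposition 1(a), the support of a boundary point is not closed. So at that point some hyperedge has $q_e>0$, $y_k>0$ and $y_i=0$, which gives $G>0$. By Assumption 2, $G>0$ on $\Delta^\circ\setminus\{v\}$ as well.

The function $G$ is continuous on $\Delta$. Compactness of $\{\chi\ge\rho\}$, together with Lemma 1 on $\mathcal N$, gives $G\ge2\eta V$ on $\Delta$ for some $\eta\in(0,1]$. By (7), the nominal flow $\varphi_\tau$ satisfies

$$V(\varphi_\tau z)\le\mathrm e^{-2\eta\tau}V(z)$$

for $z\in\Delta^\circ$, and by continuity for all $z\in\Delta$.

*Step 2 (short intervals).* Let $\mu=\|g\|_{[0,t]}$, and take $[t_0,t_0+\tau]\subseteq[0,t]$ with $0<\tau\le1$. Since $f$ is Lipschitz on $\Delta$, Grönwall's inequality gives

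$$\|x(t_0+\tau)-\varphi_\tau x(t_0)\|\le C\mu\tau.$$

Apply Lemma 4 with $z=\varphi_\tau x(t_0)$ and $\zeta=\eta\tau$. Since $1+\eta\tau\le\mathrm e^{\eta\tau}$, we obtain

$$V(x(t_0+\tau))\le\mathrm e^{-\eta\tau}V(x(t_0))+C\mu^2.$$

*Step 3 (iteration).* Split $[0,t]$ into one interval of length at most $1$, followed by unit intervals. The error terms sum to at most $C\mu^2/(1-\mathrm e^{-\eta})$. This proves (15).

*Step 4 (necessity).* Let $\theta\ge0$ and suppose that (15) holds. Apply it to the constant trajectory of Proposition 3(c) and let $t\to\infty$. This gives $V(x)\le C\delta^2$. But $x\notin\mathcal N$, so $V(x)\ge v_{\min}\rho^2/2$. For small $\delta$ this is a contradiction. ∎

To cover $\theta=0$, we need a function that blows up at the boundary. Set

$$U(x)=\mathrm e^{W(x)}-1=\prod_j(v_j/x_j)^{v_j}-1.$$

Products of this form are the standard average Lyapunov functions of permanence theory [7]. Here Proposition 2 gives a pointwise inequality, so no time averaging is needed.

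**Theorem 2 (Robust global stability).** Under Assumptions 1 and 2, the following are equivalent.

(i) $\theta\le0$.

(ii) There are $\varepsilon_0,\eta,C>0$ such that, on all of $\Delta^\circ$,

$$\dot U\le-\eta U+C\big(\|\mathcal B\|^2+\|w\|^2\big)\tag{16}$$

for all admissible perturbations with $\|\mathcal B\|\le\varepsilon_0$ and $w\ge-\varepsilon_0x$.

(iii) For $w=0$ and every sufficiently small constant admissible $\mathcal B$, system (10) has an equilibrium $\tilde v\in\Delta^\circ$ that attracts all of $\Delta^\circ$.

When these hold, $\tilde v$ is locally exponentially stable and $\|\tilde v-v\|\le C\|\mathcal B\|$.

*Proof.* *(i) implies (ii).* Take $\varepsilon_0=\min\{a_{\min}/4,\,c_0/8\}$. The condition on $w$ gives $-\sum_jw_j/y_j\le\varepsilon_0$. Outside $\mathcal N$, Proposition 2 gives $D\ge c_0$, because $m\le1$ and $\theta\le0$. By (13), $\dot W\le-c_0/4$ there, and so

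$$\dot U=\mathrm e^W\dot W\le-\tfrac14c_0U.$$

On $\mathcal N$, Lemma 1 and $\mathbf 1^\top g=0$ give

$$\dot W=-D+\sum_jg_j(1-1/y_j)\le-c\chi^2+2\chi\|g\|_v\le-\tfrac c2\chi^2+C\|g\|^2.$$

On this set $1\le\mathrm e^W\le2$ and $U\le C\chi^2$, so (16) follows.

*(ii) implies (iii).* We combine global attraction with local contraction, in the spirit of [15] and [5]. Since $U\ge W$, inequalities (5) and (16) show that every trajectory in $\Delta^\circ$ satisfies

$$\limsup_{t\to\infty}\|x(t)-v\|\le C\|\mathcal B\|.\tag{17}$$

Expanding (6) at $v$ gives $\langle z,\partial_xf(v)z\rangle_v\le-\lambda\|z\|_v^2$ whenever $\mathbf 1^\top z=0$. By continuity, there is $r\in(0,\rho]$ such that, for all small $\mathcal B$, the perturbed Jacobian satisfies the same bound with $\lambda/2$ on the convex set $\{\chi\le r\}$.

For small $\mathcal B$, this set is forward invariant by (11), and every trajectory in $\Delta^\circ$ enters it by (17). On it, the time-$t$ maps are commuting contractions with factors $\mathrm e^{-\lambda t/2}$. Their common fixed point is the required equilibrium, and (17) bounds its displacement.

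*(iii) implies (i).* If $\theta>0$, then $\|\mathcal B_\delta\|\to0$ as $\delta\to0$. By Proposition 3(a), each $\mathcal B_\delta$ drives a nonempty open set of states to the boundary, so (iii) fails. ∎

### D. Robustness margins

The value of $\theta$, beyond its sign, determines how much perturbation the network can absorb.

**Theorem 3 (Quantitative bounds).** Let Assumptions 1 and 2 hold.

(a) Let $\theta\ge0$. There are $c_1,C>0$ with the following property. For $0<\delta<\frac12$, put $T_\delta=\delta^{-\theta}\log(1/\delta)$. Suppose that $m(x(0))\ge\delta$ and that an admissible perturbation satisfies

$$\|\mathcal B\|_\infty+\|w\|_\infty/\delta\le c_1/T_\delta.\tag{18}$$

Then the solution stays in $\{m\ge\delta/2\}$ for all time, lies in $\mathcal N$ for $t\ge CT_\delta$, and obeys

$$V(x(t))\le C\mathrm e^{-2\lambda_0\max\{t-CT_\delta,\,0\}}V(x(0))+C\big(\|\mathcal B\|_\infty^2+\|w\|_\infty^2\big).\tag{19}$$

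(b) Let $\theta<0$, $w=0$, $\mathcal B(t)\ge-\mathcal A/2$ and $\|\mathcal B\|_\infty\le\varepsilon$. Then every trajectory satisfies

$$\liminf_{t\to\infty}m(x(t))\ge c(1+\varepsilon)^{1/\theta}.$$

For every sufficiently large $\varepsilon$, some such perturbation gives $\limsup_{t\to\infty}m(x(t))\le C\varepsilon^{1/\theta}$ for all trajectories in $\Delta^\circ$.

*Proof of (a).* *Step 1 (duration of the transient).* Let $t_1$ be the first time at which $x\in\mathcal N$ or $m=\delta/2$. Before that time,

$$\|\mathcal B\|+\|w\|/m\le2c_1/T_\delta\le2c_1\delta^\theta/\log2.$$

Put $c_2=2^{-\theta-2}c_0$. For small $c_1$, inequality (13) applies. Together with Proposition 2, it gives $\dot W\le-c_2\delta^\theta$ on $[0,t_1)$. Since $W\ge0$ and $W(x(0))\le\log(1/\delta)$, it follows that $t_1\le T_\delta/c_2$.

*Step 2 (confinement).* Integrating (12) gives

$$\log m(x(t_1))\ge\log\delta-\frac{2c_1}{c_2v_{\min}}.$$

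For small $c_1$ this exceeds $\log(\delta/2)$. Hence $x(t_1)\in\mathcal N$.

*Step 3 (the estimate).* Since $T_\delta\ge\log2$, we can decrease $c_1$ so that (18) implies $\|g\|_v\le\lambda_0\rho/2$. The solution then stays in $\mathcal N$ after $t_1$. We have $\chi(x(t_1))\le\chi(x(0))$, so (14) and (5) give (19) for $t\ge t_1$. If $t_1>0$, then $V(x(0))\ge v_{\min}\rho^2/2$. Boundedness of $V$ then gives (19) for $t<t_1$. ∎

*Proof of (b).* Let $\Lambda=1+\|\mathcal A\|+\varepsilon$. Each $e\in\mathcal E$ gives

$$\dot x_i\ge-\Lambda x_i+\tfrac12a_ex^Ix_k.\tag{20}$$

Fix $t_0\ge0$ and a node $s$ with $x_s(t_0)\ge1/n$. Start from $\nu^0_s=0$ and $\nu_j^0=\infty$ for $j\ne s$, and use the shortest-derivation recursion (compare [16])

$$\nu_j^{p+1}=\min\Big\{\nu^p_j,\ \min_{e\in\mathcal E:\,i=j}\big(1+\nu^p_k+\nu^p(I)\big)\Big\}.$$

We claim that $x_j(t_0+p/\Lambda)\ge\beta_p\Lambda^{-\nu_j^p}$ whenever $\nu^p_j<\infty$, with $\beta_p>0$ independent of $\varepsilon$, $t_0$ and the trajectory. This holds for $p=0$. By (20), each coordinate keeps at least a fraction $1/\mathrm e$ of its value during the next interval of length $1/\Lambda$. Integrating (20) over that interval bounds the head of $e$ below by $c/\Lambda$ times the value of $x^Ix_k$ at the start of the interval. This completes the induction.

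The sequences $\nu^p_j$ are nonincreasing in $\{0,1,2,\dots,\infty\}$. They therefore stabilize at a vector $\nu$ after at most $P$ steps, where $P$ depends only on $\mathcal E$. The set $\{\nu<\infty\}$ is closed, so it equals $[n]$ by Proposition 1(a).

We have $\nu_s=0$, $\nu\ne0$ and $\ell_e(\nu)\ge-1$ for all $e\in\mathcal E$. By (9), $\max\nu\le-1/\theta$. Since $t_0$ was arbitrary, $m(x(t))\ge c\Lambda^{1/\theta}$ for all $t\ge P/\Lambda$.

For the last assertion, apply Proposition 3(b) with $\delta$ defined by $2(n-1)C_0\delta^\theta=\varepsilon$. ∎

Let $\varepsilon_{\mathcal B}(\delta)$ be the supremum of the numbers $\varepsilon$ with the following property: if $w=0$ and $\|\mathcal B\|_\infty\le\varepsilon$, then every solution with $m(x(0))\ge\delta$ stays in $\Delta$ and eventually remains in $\mathcal N$. Define $\varepsilon_w(\delta)$ in the same way, with $\mathcal B=0$ and $\|w\|_\infty\le\varepsilon$.

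**Corollary 1 (Order of the margins).** For $\theta\ge0$ and $0<\delta<\frac12$,

$$\frac{c\,\delta^\theta}{\log(1/\delta)}\le\varepsilon_{\mathcal B}(\delta)\le C\delta^\theta,\qquad \frac{c\,\delta^{\theta+1}}{\log(1/\delta)}\le\varepsilon_w(\delta)\le C\delta^{\lfloor\theta\rfloor+1}.$$

If $\theta=0$, then also $\varepsilon_{\mathcal B}(\delta)\ge c$.

*Proof.* The lower bounds follow from Theorem 3(a), and the upper bounds from Proposition 3(a) and (c). The last claim follows from (16) and (5). ∎

### E. Discussion and implications

*a) Three regimes.* The results are summarized below.

| Exponent | Percolation from every node | Global estimate (15) | Global stability in $\Delta^\circ$ for all small $\mathcal B$ |
|---|---|---|---|
| $\theta<0$ | succeeds with Rule 1 | yes | yes |
| $\theta=0$ | needs Rule 2 | no | yes |
| $\theta>0$ | fails | no | no |

The middle regime resembles the strong integral ISS property of [17]. The system tolerates tensor perturbations up to a threshold independent of the initial state, but it does not tolerate all bounded ones.

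*b) Spectral interpretation.* By (14), the constant $\lambda$ controls decay and gain inside the core. The regime, however, depends only on $\mathcal E$. Reweighting the existing hyperedges while keeping Assumption 1 cannot change it, however large the spectral gap becomes.

## V. Analytical Examples

In all examples, $v=\mathbf 1/n$.

### A. Undirected uniform hypergraphs

Take a connected hypergraph whose edges are sets of $d$ distinct nodes, and give all orderings of each edge the same positive weight. Assumptions 1 and 2 hold. For $d=2$, Rule 1 gives $\theta<0$.

**Proposition 4.** If $d\ge3$, then $\theta=d-3$.

*Proof.* For $h=\mathbf 1-\mathbf e_s$, every ascending hyperedge has donor $s$ and $\ell_e(h)=(d-2)-1$. So $\theta\ge d-3$.

Conversely, let $h\in\mathcal P$. By connectivity, some edge meets both $\{h=0\}$ and its complement. Order it so that $h_k=0$ and $h_i$ is the largest value on the edge. This hyperedge is ascending, and $\ell_e(h)\le(d-3)h_i\le d-3$. ∎

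Consider the complete $d$-uniform hypergraphs on $n\ge4$ nodes for $d=2,3,4$, scaled so that $Q_{k\to i}(v)=1$. By (4), they have the same linearization at $v$, and hence the same spectral gap. They nevertheless belong to three different regimes.

### B. Global ISS with vanishing rates

Let $n=3$, with symmetric rates $Q_{1\to2}=x_1$, $Q_{2\to3}=x_2$ and $Q_{3\to1}=x_3$. Each rate vanishes on a facet, so the uniform positivity assumed in [1, Proposition 3] fails on every edge. Rule 1 reaches all nodes from any starting node, so (15) holds on all of $\Delta$.

### C. Both bounds on the tensor margin are attained

*a) No logarithm.* Let $n=2$ and $Q_{1\to2}=Q_{2\to1}=x_2^p$, with an integer $p\ge2$. Then $\theta=p-1$, and $W=-\frac12\log(m(2-m))$ is a decreasing function of $m$.

Suppose that $w=0$ and $\|\mathcal B\|_\infty\le c\delta^\theta$ with $c$ small. By (13) and Proposition 2, $W$ decreases at a uniform rate on $\{m\ge\delta/2\}\setminus\mathcal N$. So from $m\ge\delta$, the quantity $m$ increases until the trajectory enters the invariant core. Hence $\varepsilon_{\mathcal B}(\delta)$ has order $\delta^\theta$.

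*b) A necessary logarithm.* Let $n=3$, with symmetric rates $Q_{1\to2}=x_2x_3$ and $Q_{2\to3}=x_3^2$. Every $h\in\mathcal P$ falls into one of three cases.

- If $h_1=h_2=0$, then $h=(0,0,1)$ and $\Theta(h)=1$.
- If exactly one of $h_1,h_2$ vanishes, then $\Theta(h)\le h_2+h_3-\max\{h_1,h_2\}\le1$.
- If neither vanishes, then $h_3=0$ and $\Theta(h)\le-h_2<0$.

Thus $\theta=1$.

Add the edges $2\to1$ and $3\to1$ with weight $\gamma=8\delta/\log(1/\delta)$, and start from $x_2=x_3=\delta$ with $\delta$ small. The sum $u=x_2+x_3$ and the coordinate $x_3$ satisfy

$$\dot u\le x_3u,\qquad\dot x_3\le(x_3u-\gamma)x_3.$$

As long as $u\le\delta^{1/2}$ and $x_3\le2\delta$, we have $x_3u\le\gamma/2$. During that time,

$$x_3(t)\le\delta\,\mathrm e^{-\gamma t/2},\qquad u(t)\le2\delta\,\mathrm e^{2\delta/\gamma}=2\delta^{3/4}<\delta^{1/2}.$$

Both conditions therefore persist for all time, and $x_3\to0$. So $\varepsilon_{\mathcal B}(\delta)\le16\delta/\log(1/\delta)$, which matches the lower bound of Corollary 1.

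## VI. Conclusion

For flow-balanced, irreducible tensor dynamics, the depletion exponent decides both whether the entropy estimate of [1] holds globally and whether global stability survives small changes of topology. When it is positive, it gives the exact power of the tensor margin, and the remaining logarithmic factor depends on the hypergraph. The exact exponent of the input margin is left open when $\theta$ is positive and not an integer.
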